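# On the Collapse of Highest-Bid Coordination among Value-Maximizing Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition of symmetric auto-bidders with Return-on-Spend (RoS) constraints is known to benefit from sending only its highest-value member to each second-price auction. A coordinator who sees bids but not values would send the highest bid instead. We ask how many members keep winning under this rule when they learn by mirror descent. We assume i.i.d. values whose distribution function has elasticity bounded above and below, i.i.d. outside bids, a regular mirror map, and learning rate $1/\sqrt T$ over $T$ rounds.

If bids grow at least polynomially in accumulated utility, then at most $K$ members represent the coalition in all but $o(T)$ rounds, where $K$ does not depend on the coalition size $N$. Large coalitions then obtain strictly less value than under independent bidding. For the entropy map and power-law values, including uniform values, exactly $\min\{N,K^\star\}$ members survive, apart from boundary cases. Here $K^\star$ is the least number of values whose expected maximum exceeds the mean outside bid. When the coalition can afford every item, we also find a threshold on the growth of bids below which the rule is asymptotically optimal. The threshold is sharp when the elasticity is nonincreasing.

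## 1 Introduction

Advertisers in online auctions commonly delegate bidding to algorithms that maximize value subject to an RoS constraint. The standard algorithms use dual mirror descent [3, 8]: they raise bids after a profitable round and lower them after an unprofitable one. One agency or advertiser often runs many such algorithms, and would like them to stop raising each other's prices.

Guan, Zhang, Feng and Lin [11] showed that a simple rule achieves this. If the members' values are i.i.d. and only the *highest-value* member bids, the coalition's long-run value is at least its value under independent bidding. This rule requires the members' values. For a coordinator without them, their discussion suggests forwarding the *highest bid*, but does not analyze it. The suggestion is natural, since it is also what results when a platform keeps an advertiser's campaigns from setting each other's prices. Identical members start with identical multipliers, so the two rules initially agree.

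In this work, we ask *how many members of a highest-bid coalition keep winning*. Symmetry suggests that all of them do. However, a member that has been lucky raises its bids. It then takes items from its partners at the outside price, and the profit on those items raises its bids further.

We determine when this feedback breaks the coalition apart. All results concern i.i.d. members and $T\to\infty$, under the regularity conditions of Section 2. A mirror map enters through its *growth index* $p$: bids grow like the $p$-th power of accumulated utility, and the entropy map has $p=\infty$.

First, for every $p>0$ there is a number $K$, independent of $N$, such that all but $K$ members together win $o(T)$ auctions (Theorem 3.1). For the entropy map the bound is of order $\sqrt T\log T$. Consequently, for all large $N$, *highest-bid coordination is strictly worse than no coordination* (Corollary 3.1).

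We then consider coalitions that can afford to buy every item. For an explicit constant $\gamma_N$ of the market, the rule is asymptotically optimal if $p\gamma_N<3/2$. If $p\gamma_N>3/2$ and the elasticity of the value distribution is nonincreasing, it loses a constant fraction of the value (Theorem 4.1).

For the entropy map and power-law values, we count the survivors exactly. Apart from boundary cases, the coalition shrinks to the smallest group that can afford every item, and stays intact if there is no such group (Theorem 5.1). For example, take uniform values and an outside bid uniform on $[0,0.9]$. Highest-value coordination earns $N/(N+1)$ per round. Highest-bid coordination earns $1/2$, and one member receives all of it.

Finally, Section 6 shows that a coalition that can afford every item recovers the optimum from bids alone, by normalizing each bid before comparing.

### 1.1 Related Work

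Sending one representative of a ring to a second-price auction goes back to Graham and Marshall [10]. We use the model of Guan et al. [11]. The closest analysis of the highest-bid rule is by Chen et al. [4], for utility maximizers with budgets. Under strong monotonicity assumptions, they prove that in symmetric coalitions the rule beats independent pacing and maximizes total utility. They also show that it can starve a weak member of an asymmetric coalition. For value maximizers we find that both symmetric conclusions fail. With a budget, winning more makes a member bid less. With an RoS constraint, winning profitably makes it bid more.

Paes Leme et al. [14] construct markets in which independent auto-bidders cycle or leave an unstable symmetric equilibrium, and Anagnostides et al. [2] study chaos in such systems. Afiouni and Kroer [1] give conditions under which budget pacing converges. Our results concern the stochastic algorithm inside a coalition, and hold throughout a broad class of markets.

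Our process resembles balls-in-bins processes with feedback, in which superlinear feedback produces a monopoly [5, 6, 9]. We borrow two ideas from that literature. One is to measure progress by the remaining time to explosion, as in Rubin's exponential embedding [5]. The other is that a large, nearly tied contest is decided by Gaussian fluctuations [13]. The embedding itself does not apply here, because increments can be negative and their distribution depends on the other members. This dependence is why several members can survive.

## 2 Model: Highest-Bid Coordination

**Repeated auctions.** A coalition of $N\ge2$ members takes part in $T$ second-price auctions. In round $t$, member $i$ has value $v_{i,t}\sim F$ on $[0,1]$, and the highest outside bid is $d_t\sim D$ on $[0,1)$. All draws are independent. Write $\bar d=\mathbb E[d]$. Let $v_{(N)}$ and $v_{(N-1)}$ be the two largest of $N$ values. Let $\mu_k$ be the expected maximum of $k$ values, with $\mu_0=0$.

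**Assumption 2.1.** $F$ has a density $f$ that is continuous and positive on $(0,1]$. Its *elasticity* $\eta(v)=vf(v)/F(v)$ satisfies $0<\eta_-\le\eta(v)\le\eta_+<\infty$.

Every density that is continuous and positive on $[0,1]$ qualifies. So does every *power law* $F(v)=v^\kappa$ with $\kappa>0$, for which $\eta\equiv\kappa$.

**Mirror descent.** As in [11], fix a mirror map $h$ whose derivative is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and let $\alpha=1/\sqrt T$. Member $i$ starts at $\lambda_{i,1}=1$ and proposes the bid $(1+1/\lambda_{i,t})v_{i,t}$. After receiving utility $g_{i,t}$, it updates by $h'(\lambda_{i,t+1})=h'(\lambda_{i,t})-\alpha g_{i,t}$.

It is convenient to track the *surplus* $s_{i,t}=\alpha\sum_{t'<t}g_{i,t'}$. The proposal is then $a_{i,t}v_{i,t}$, with *bid factor*
$$a_{i,t}=\Phi(s_{i,t}),\qquad \Phi(s)=1+\frac1{(h')^{-1}(h'(1)-s)}.$$
The function $\Phi$ increases from $1$ to $\infty$. Put $\ell=\log\Phi$.

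**Assumption 2.2.** $\ell$ is $C^1$ with $0<\ell'\le L$, and $h$ has a *growth index* $p\in[0,\infty]$. This means that, as $s\to\infty$, either $s\ell'(s)\to p<\infty$, or $\ell'(s)$ has a positive limit, in which case we set $p=\infty$.

The entropy map of [8] has $\Phi(s)=1+e^s$ and $p=\infty$. The map with $h'(\lambda)=\lambda-\lambda^{-1/p}$ has index $p\in(0,\infty)$. The map with $h'(\lambda)=\lambda-e^{1/\lambda}$ has index $0$. Assumptions 2.1 and 2.2 are in force throughout.

**Coordination rules.** Under *independent bidding*, every member submits its proposal. Under *highest-value coordination*, only the member with the largest value does. We study the following rule.

> **Algorithm 1 (Highest-Bid Coordination).** In each round $t$:
> 1. Each member $i$ proposes $a_{i,t}v_{i,t}$.
> 2. The member with the largest proposal is *selected* and submits it. The others abstain.
> 3. The selected member $i$ receives $g_{i,t}=(v_{i,t}-d_t)\,\mathbb I\{d_t\le a_{i,t}v_{i,t}\}$. The others receive $0$.

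Let $V^B_{i,T}$ be the value that member $i$ wins under Algorithm 1, divided by $T$, and let $V^B_T=\sum_iV^B_{i,T}$. Define $V_T^I$ in the same way for independent bidding.

**The benchmark.** For $a\ge1$, let $G(a)=\mathbb E[(v_{(N)}-d)\mathbb I\{d\le av_{(N)}\}]$. An item lost by an overbidder costs more than its value, so
$$\mathbb E_d[(v-d)\mathbb I\{d\le av\}]\ge v-\bar d\qquad(a\ge1).\tag{1}$$
The function $G$ decreases from $G(1)>0$ to $\mu_N-\bar d$.

We call the market *slack* if $\mu_N>\bar d$, and then write $\bar u=(\mu_N-\bar d)/N$. Assumption 3.1 of [11] implies slackness. In a slack market, highest-value coordination gives every member expected utility at least $\bar u$ per round. All bid factors diverge, and the coalition's value tends to $\mu_N$, which no rule can exceed.

If $\mu_N<\bar d$, then $G$ is strictly decreasing and has a unique root $a_\star$. The benchmark of [11] is then $V^\star=\mathbb E[v_{(N)}\mathbb I\{d\le a_\star v_{(N)}\}]$.

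**Notation.** A *state* is a vector $\mathbf s$ of surpluses. It is *diagonal* if its coordinates are equal. We write $a_{[1]}\ge\dots\ge a_{[N]}$ for the ordered bid factors. Limits are taken as $T\to\infty$ with $N,F,D,h$ fixed. "Whp" means with probability tending to one, and $X_T=O_P(n_T)$ means that $X_T/n_T$ is bounded in probability. Positive constants $c,C$ may change from line to line, but never depend on $T$ or on the state.

## 3 Highest-Bid Coordination Starves All but a Few Members

In this section, we bound the number of members that keep winning. For an integer $K\ge1$, let $W_K$ have distribution function $v^{K\eta_-}$ on $[0,1]$, and define
$$\delta_K=\mathbb E\big[\eta_-(W_K-\bar d)_+-\eta_+(\bar d-W_K)_+\big],\qquad \gamma_K^-=\frac{K\eta_-\delta_K}{\eta_+}.$$

**Assumption 3.1.** The integer $K$ satisfies $\delta_K>0$ and $p\,\gamma_K^->3/2$.

The first condition ensures that a member ranked $K$-th or lower profits, on average, from the items it would take from its partners by bidding more. The second makes this feedback strong enough to act within $T$ rounds. Neither involves $N$.

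**Observation 3.1.** If $p>0$, then Assumption 3.1 holds for all large $K$, because $\delta_K\to\eta_-(1-\bar d)>0$.

**Example 3.1.** For $F(v)=v^\kappa$ we have $\delta_K=\kappa(\mu_K-\bar d)$. If $p=\infty$, Assumption 3.1 says exactly that $\mu_K>\bar d$.

Let $R_{K,T}$ be the number of rounds in which the selected member is not one of the $K$ most frequently selected members.

**Theorem 3.1.** *Suppose $K$ satisfies Assumption 3.1 and $N>K$. Then $R_{K,T}=O_P(T^{1-c})$ for some $c>0$. If $p=\infty$, then $R_{K,T}=O_P(\sqrt T\log T)$. In either case,*
$$\limsup_{T\to\infty}\mathbb E[V^B_T]\le\mu_K.$$

**Corollary 3.1.** *For every $F$, $D$ and mirror map with $p>0$, and for all sufficiently large $N$,*
$$\limsup_{T\to\infty}\mathbb E[V_T^B]<\liminf_{T\to\infty}\mathbb E[V_T^I].$$

*Proof.* Appendix A.5 shows that the right side is at least $\mathbb E[v_{(N-1)}\mathbb I\{v_{(N)}>d\}]$, which tends to $1$ as $N\to\infty$. The left side is at most $\mu_K<1$ for a fixed $K$. ∎

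### 3.1 Proof of Theorem 3.1

We first show that, in any state, the expected utilities of all members lie on one curve. Fix a state and let $b^*=\max_ja_jv_j$ be the largest proposal. Its distribution function is $M(b)=\prod_jF(b/a_j)$. For $a>1$, define
$$u(a)=\mathbb E_d\int_{d/a}^1(v-d)\,M(av)\,\eta(v)\frac{dv}v,\qquad\theta(a)=a\,u'(a).$$
The derivative is taken with the state, and hence $M$, held fixed.

**Lemma 3.1 (Common utility curve).** *Member $i$ has expected utility $u(a_i)$. It is selected with probability $P_i=\int_0^1M(a_iv)\eta(v)\frac{dv}v\le M(a_i)$. Moreover,*
$$\theta(a)=\mathbb E\Big[\big(\tfrac{b^*}a-d\big)\,\eta\big(\tfrac{b^*}a\big)\,\mathbb I\{d\le b^*\le a\}\Big]-\big(1-\tfrac1a\big)\mathbb E\big[d\,M(d)\,\eta\big(\tfrac da\big)\big].\tag{2}$$
*This is jointly continuous in $a$ and the state, and $|\theta(a)|\le2\eta_+M(a)$. Finally, for $a>0$ and $0<v\le1$,*
$$M(av)\ge v^{N\eta_+}M(a),\qquad\text{and}\qquad M(av)\le v^{K\eta_-}M(a)\ \text{ if } a\le a_{[K]}.\tag{3}$$

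*Proof.* Member $i$ is selected with value in $dv$ with probability
$$f(v)\prod_{j\ne i}F(a_iv/a_j)\,dv=M(a_iv)\eta(v)\,dv/v.$$
Its selection implies $b^*\le a_i$. This gives the first two claims.

As a function of $\log v$, $\log F(v)$ has slope in $[\eta_-,\eta_+]$ for $v<1$ and slope $0$ for $v>1$. This gives (3).

For (2), differentiate under the integral using $a\,\partial_aM(av)=v\,\partial_vM(av)$. The bounds (3) provide domination. The second term comes from the lower limit of integration, and is read as $0$ when $d=0$. Since $b^*$ has a density, continuity follows from bounded convergence. Each term of (2) is at most $\eta_+M(a)$ in absolute value. ∎

Call a state *$(K,\gamma,c_0)$-reinforcing* if
$$u(a)\ge c_0M(a)\quad\text{and}\quad\theta(a)\ge\gamma u(a)\qquad\text{for all }a\in[a_{[N]},a_{[K]}].$$
In such a state, $u(a)/a^\gamma$ is nondecreasing up to rank $K$. Nothing is required of higher-ranked members, who may be losing money.

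**Lemma 3.2.** *Let $K\le N$ and $\delta_K>0$, and put $c_0=\delta_K/(N\eta_+)$. In every state, $u(a)\ge c_0M(a)$ for $1<a\le a_{[K]}$. For each $\gamma\in(0,\gamma_K^-)$, there is $S_0$ such that every state with $\min_is_i\ge S_0$ is $(K,\gamma,c_0)$-reinforcing.*

*Proof.* Let $0<a\le a_{[K]}$. By (3), conditional on $b^*\le a$, the ratio $b^*/a$ stochastically dominates $W_K$. The function $\eta_-(v-\bar d)_+-\eta_+(\bar d-v)_+$ is increasing and is at most $(v-\bar d)\eta(v)$. Hence $\tilde u(a)=\int_0^1(v-\bar d)M(av)\eta(v)\frac{dv}v$ satisfies
$$a\tilde u'(a)=\mathbb E\big[(\tfrac{b^*}a-\bar d)\,\eta(\tfrac{b^*}a)\,\mathbb I\{b^*\le a\}\big]\ge\delta_KM(a).$$
Also $\tilde u(0^+)=0$. For $1<a\le a_{[K]}$, (1) and (3) therefore give
$$u(a)\ge\tilde u(a)\ge\delta_K\int_0^1M(av)\frac{dv}v\ge c_0M(a).$$
Next, (1), (2) and (3) give
$$\theta(a)\ge a\tilde u'(a)-\eta_+M(1)\ge(\delta_K-\eta_+a^{-K\eta_-})M(a),\qquad u(a)\le\frac{\eta_+}{K\eta_-}M(a).$$
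Thus $\theta(a)\ge\gamma u(a)$ once $a$ exceeds a constant. ∎

The next two lemmas are proved in Appendix A. The first says that the poorest member does not lose ground.

**Lemma 3.3 (Floor).** *Suppose that $u(a_{[N]})\ge c_0M(a_{[N]})$ in every state, for some $c_0>0$. Then, from any given round onward, whp $\min_is_{i,t}$ never falls $1$ below its value in that round. Moreover, the coalition loses $o(T)$ auctions in expectation.*

In a diagonal state, $u(a_i)=G(a_i)/N$. The process therefore begins by following the *symmetric path*
$$\dot\sigma=G(\Phi(\sigma))/N,\qquad\sigma(0)=0,$$
on the time scale $\alpha t$. In a slack market, $\bar u\le\dot\sigma\le1$. The path reaches level $S>0$ in round $t_S=\lceil\sigma^{-1}(S)/\alpha\rceil=\Theta(\sqrt T)$. The main lemma says that the $K$ members who lead in that round keep their lead.

**Lemma 3.4 (Lock-in).** *Let the market be slack, and let $K<N$, $\gamma>0$, $c_0>0$ and $p\gamma>3/2$. Let $\mathcal R$ be a Borel set of $(K,\gamma,c_0)$-reinforcing states that contains all diagonal states above some level $S_0$. Let $A$ consist of the $K$ members with the largest surplus in round $t_S$. Let $\zeta$ be the first round from $t_S$ onward whose state is outside $\mathcal R$, or $T+1$ if there is none.*

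*For every $\rho>0$, all large $S$, and then all large $T$, the following holds with probability at least $1-\rho$: members outside $A$ are selected at most $C_{\rho,S}\,n_T$ times before round $\zeta$. Here $n_T=\sqrt T\log T$ if $p=\infty$. Otherwise $n_T=T^{1-c}$, with $c>0$ depending only on $p\gamma$.*

*Proof of Theorem 3.1.* Lemma 3.2 in diagonal states gives $G(a)\ge Nc_0$ for all $a>1$, so the market is slack. Choose $\gamma\in(0,\gamma_K^-)$ with $p\gamma>3/2$. Apply Lemma 3.4 to $\mathcal R=\{\min_is_i\ge S_0\}$, taking $S\ge S_0+2$.

In round $t_S$, all surpluses are $S+o_P(1)$ by Lemma A.2. Lemma 3.3 then gives $\zeta=T+1$ whp, which proves the bounds on $R_{K,T}$. Finally,
$$V_T^B\le\max_{|A|=K}\frac1T\sum_t\max_{i\in A}v_{i,t}+\frac{R_{K,T}}T.$$
The right side is bounded and tends to $\mu_K$ in probability. ∎

## 4 Slowly Growing Bids Preserve the Coalition's Value

We now fix $N$ and ask which mirror maps avoid a loss. In a slack market, define
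$$\gamma_N=\frac{\mathbb E[(v_{(N)}-\bar d)\,\eta(v_{(N)})]}{\bar u}.$$
This is the elasticity of the common utility curve when all bid factors are equal and large. For a power law, $\gamma_N=\kappa N$. If $p=\infty$, we read $p\gamma_N$ as $\pm\infty$ according to the sign of $\gamma_N$, and exclude the case $\gamma_N=0$.

**Theorem 4.1.** *Suppose the market is slack.*

*(i) If $p\gamma_N<3/2$, then $V^B_{i,T}\to\mu_N/N$ in probability for every member $i$.*

*(ii) If $p\gamma_N>3/2$ and $\eta$ is nonincreasing, then there is $c>0$ such that $V_T^B\le\mu_N-c$ whp.*

*Proof sketch.* When the surpluses are of order $1$, their differences are of order $T^{-1/4}$. Near the diagonal, differences then grow like $s^{p\gamma_N}$ while the common level $s$ rises to order $\sqrt T$. The final relative difference is about
$$T^{-1/4+(p\gamma_N-1)/2}.$$
The exponent changes sign at $p\gamma_N=3/2$. Above this value, Lemma 3.4 forces the process away from the diagonal, and a barrier argument keeps it away. Appendix B gives the full proof. ∎

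**Remark 4.1.** For any fixed $F$ and $D$, the two theorems give a dichotomy that needs no monotonicity of $\eta$. If $p=0$, highest-bid coordination is asymptotically optimal for all large $N$. If $p>0$, it is worse than independent bidding for all large $N$.

**Example 4.1.** Take uniform values in a slack market. A map with $p=1/2$ is optimal for $N=2$ and suboptimal for $N\ge4$. The map $h(\lambda)=\lambda^2/2-\log\lambda$ has $p=1$ and is suboptimal for every $N\ge2$.

## 5 The Smallest Self-Financing Group Survives

For power laws and $p=\infty$, the bound of Theorem 3.1 is attained. Here $\mu_k=k\kappa/(k\kappa+1)$.

**Theorem 5.1.** *Let $F(v)=v^\kappa$ and $p=\infty$. Suppose that $\mu_{K^\star-1}<\bar d<\mu_{K^\star}$ for an integer $K^\star\ge1$. Then there is $c>0$ such that, whp, exactly $\min\{N,K^\star\}$ members have $V^B_{i,T}\ge c$. More precisely:*

*(i) If $N\ge K^\star$, the remaining members together win $O_P(\sqrt T\log T)$ auctions, and*
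$$\bar d-o_P(1)\le V_T^B\le\mu_{K^\star}+o_P(1).$$
*If $K^\star=1$, then $V_T^B\to\mu_1$ in probability.*

*(ii) If $N<K^\star$, then $V_{i,T}^B\to V^\star/N$ in probability for every member $i$.*

*Proof.* Part (ii) is proved in Appendix C. In part (i), the upper bounds follow from Theorem 3.1 and Example 3.1, and are immediate when $N=K^\star$.

By Lemmas 3.2 and 3.3, the coalition wins all but $o_P(T)$ auctions, so it pays $(\bar d+o_P(1))T$. Whp every surplus stays above $-1$, so its total utility is at least $-N\sqrt T$. Hence $V_T^B\ge\bar d-o_P(1)$.

By the law of large numbers, every set of $K^\star-1$ members wins at most $\mu_{K^\star-1}+o_P(1)$ per round. Each of the $K^\star$ most frequently selected members must therefore win at least $\bar d-\mu_{K^\star-1}-o_P(1)$ per round. If $K^\star=1$, one member wins all but $o_P(T)$ auctions, so $V_T^B\to\mu_1$. ∎

**Remark 5.1.** When $0<\bar d<\mu_1$, highest-value coordination beats highest-bid coordination by the factor $\mu_N/\mu_1$, which tends to $N$ as $\kappa\to0$. Weaker outside competition can also hurt the coalition. With uniform values and $N\ge6$, its long-run value is at least $0.85$ when $\bar d=0.85$, but only $1/2$ when $\bar d=0.45$.

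The table applies Theorems 3.1 and 5.1 to the three symmetric synthetic instances of [11], which use uniform values and the entropy map. The "Independent" column quotes their simulations at $T=4000$. The last three columns are proved statements as $T\to\infty$.

| $N$ | $D$ | Independent | Highest value | Highest bid | Survivors |
|---|---|---|---|---|---|
| 2 | $U[0,0.9]$ | 0.643 | $2/3$ | $1/2$ | 1 |
| 4 | $U[0,1]$ | 0.774 | $4/5$ | at most $2/3$ | at most 2 |
| 3 | $\mathrm{Beta}(3,2)$ | 0.712 | $3/4$ | in $[3/5,\,2/3]$ | 2 |

For $D=U[0,0.9]$, the lower bound of Appendix A.5 on independent bidding is at least $(N-1)/(N+2)$. In this market, Corollary 3.1 thus holds for every $N\ge5$.

## 6 Extension to Normalized Bids

The collapse can be prevented without observing values. Let $n=\lceil T^{1/4}\rceil$, and let $\hat a_{i,t}$ be the largest of member $i$'s previous $n$ proposals. The *normalized rule* selects the member whose proposal divided by $\hat a_{i,t}$ is largest, and forwards that proposal unchanged. In the first $n$ rounds it selects arbitrarily.

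**Proposition 6.1.** *In a slack market, under the normalized rule, every member's average value tends to $\mu_N/N$ in probability, whatever the growth index.*

*Proof.* Over $n$ rounds, $\log a_{i,t}$ moves by at most $L\alpha n=o(1)$. Fix $\varepsilon>0$. With probability at least $1-NTF(1-\varepsilon)^n=1-o(1)$, every member has a value above $1-\varepsilon$ in every window of $n$ rounds. Hence $\hat a_{i,t}/a_{i,t}\to1$ in probability, uniformly in $i$ and $t>n$.

These ratios are determined by the past. So whp, in every round $t>n$, the rule selects the highest-value member with conditional probability $1-o(1)$. By (1), each member's conditional expected utility is then at least $\bar u-o(1)$.

Azuma's inequality gives, whp, $s_{i,t}\ge\bar u\alpha t/2$ for all $i$ and all $t\ge T^{3/4}$. The bid factors in those rounds diverge, so each member's conditional expected value is $\mu_N/N+o(1)$. A second application of Azuma's inequality finishes the proof. ∎

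## 7 Discussion

Selecting by value and selecting by bid agree in every symmetric state, yet they can lead to very different outcomes. Selecting by bid lets a member's past profit determine its future opportunities. In our setting, unless bids grow subpolynomially, this limits the coalition to a bounded number of active members. Several questions remain open.

- *Remaining cases.* We do not treat $p\gamma_N=3/2$, and we give no exact count when $\bar d=\mu_k$. We do not know whether Theorem 4.1(ii) needs monotone elasticity. Markets with $\mu_N<\bar d$ are analyzed only in the setting of Theorem 5.1.
- *Heterogeneous members.* The common utility curve uses identical value distributions. Without them, is the number of survivors still bounded, and can an inferior member displace a superior one?
- *Budgets.* A binding budget adds the stabilizing feedback studied in [4]. It would be useful to know how the number of survivors depends on the two constraints together.

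## A Omitted Proofs in Section 3

We write $\Delta X$ for the change in $X$ during one round, and $\mathbb E_t$ for expectation given the history before that round.

### A.1 A Soft Minimum

Members can overtake one another, so the smallest surplus in a group is awkward to track directly. For a nonempty set $A$ of members, we use instead
$$m=-\sqrt\alpha\,\log\sum_{i\in A}e^{-s_i/\sqrt\alpha}.$$
It satisfies $0\le\min_{i\in A}s_i-m\le\sqrt\alpha\log N$ and $|\Delta m|\le\alpha$.

**Lemma A.1.** *Let $\underline a=\min_{i\in A}a_i$. For large $T$, in every state,*
$$\mathbb E_t\Delta m\ge\alpha u(\underline a)-C\alpha^{3/2}M(\underline a),\qquad\mathbb E_t(\Delta m)^2\le C\alpha^2M(\underline a).$$

*Proof.* For $i\in A$, put $x_i=s_i-\min_{j\in A}s_j$ and $\pi_i=\partial m/\partial s_i$. The weights $\pi_i$ sum to $1$, and $\pi_i\le e^{-x_i/\sqrt\alpha}$.

If $i\in A$ is selected and receives $g\in[-1,1]$, then
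$$\Delta m=-\sqrt\alpha\log\big(1+\pi_i(e^{-\sqrt\alpha g}-1)\big)\ge\pi_i(\alpha g-\alpha^{3/2}).$$
Also $|\Delta m|\le3\alpha\pi_i$, because $\pi_i$ changes by a factor of at most $e^{\sqrt\alpha}$ during the step. If no member of $A$ is selected, then $\Delta m=0$. Hence
$$\mathbb E_t\Delta m\ge\alpha\sum_i\pi_iu(a_i)-\alpha^{3/2}\sum_i\pi_iM(a_i),\qquad\mathbb E_t(\Delta m)^2\le9\alpha^2\sum_i\pi_iM(a_i).$$

By Lemma 3.1,
$$M(a_i)\le e^{N\eta_+Lx_i}M(\underline a),\qquad|u(a_i)-u(\underline a)|\le2\eta_+Lx_iM(a_i).$$
Once $1/\sqrt\alpha\ge2N\eta_+L$, we get $\pi_iM(a_i)\le e^{-x_i/(2\sqrt\alpha)}M(\underline a)$. Since $xe^{-x/(2\sqrt\alpha)}\le\sqrt\alpha$ for $x\ge0$, we also get $\pi_i|u(a_i)-u(\underline a)|\le C\sqrt\alpha M(\underline a)$. Both claims follow. ∎

### A.2 Proof of Lemma 3.3

Take $A$ to be the whole coalition. Lemma A.1 and the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ show that, for $0<k\le\alpha^{-1/2}$ and large $T$,
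$$\mathbb E_te^{-k\Delta m}\le1-\tfrac12c_0k\alpha M(a_{[N]}).\tag{4}$$

With $k=\alpha^{-1/2}$, this says that $\sum_ie^{-s_i/\sqrt\alpha}$ is a supermartingale. By the maximal inequality, the minimum surplus ever falls by $1$ with probability at most $Ne^{-1/\sqrt\alpha}=o(1)$.

With $k=1$, summing (4) gives $\mathbb E\sum_tM(a_{[N]})e^{-m}=O(1/\alpha)$. Fix $S$. In a round with $\max_is_i\le S$, the summand is at least $M(1)e^{-S}\ge F(1/\Phi(S))^Ne^{-S}$. The expected number of such rounds is thus $O(\sqrt T)$.

In every other round, the coalition loses with probability at most $F(1/\Phi(S))$. This is arbitrarily small for large $S$. ∎

### A.3 Fluctuations around the Symmetric Path

The following lemma is an instance of the classical fluid and Gaussian approximation (see [7, Chapter 11]). Let $\beta(x)=\ell'(\sigma(x))\,\theta(\Phi(\sigma(x)))$, evaluated in the diagonal state at level $\sigma(x)$. Let $\nu_0=\frac2N\mathbb E[(v_{(N)}-d)_+^2]>0$.

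**Lemma A.2.** *Fix $\tau>0$ and let $n=\lceil\tau/\alpha\rceil$. Then $\max_{i,\,t\le n}|s_{i,t}-\sigma(\alpha t)|=O_P(\sqrt\alpha)$. For $i\ne j$, the variable $(s_{i,n}-s_{j,n})/\sqrt\alpha$ converges in distribution to a centered Gaussian with variance*
$$\Sigma(\tau)\ge\nu_0\int_0^\tau\exp\Big(2\int_x^\tau\beta\Big)dx.$$

*Proof.* The density of $\log v_j$ is at most $\eta_+$. Changing $s_j$ by $\varepsilon$ therefore changes the outcome of a round with probability $O(\varepsilon)$. Hence the first two moments of the utilities, and the expected values won, are Lipschitz in the state. By Doob's inequality, the martingale part of $\mathbf s_t$ is $O_P(\sqrt\alpha)$ uniformly for $t\le n$. Grönwall's inequality gives the first claim.

Put $X_t=(s_{i,t}-s_{j,t})/\sqrt\alpha$. By Lemma 3.1,
$$X_{t+1}=(1+\alpha\beta_t)X_t+\sqrt\alpha\,\xi_t.\tag{5}$$
Here $\beta_t$ is the average of $\ell'(s)\theta(\Phi(s))$ over $s$ between $s_{j,t}$ and $s_{i,t}$, and $\xi_t$ is $g_{i,t}-g_{j,t}$ minus its conditional mean.

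By the first claim and the continuity of $\theta$, we have $\max_{t\le n}|\beta_t-\beta(\alpha t)|=o_P(1)$ and $\max_{t\le n}|X_t|=O_P(1)$. Therefore
$$X_n=\sqrt\alpha\sum_{t<n}\xi_t\prod_{t<t'<n}\big(1+\alpha\beta(\alpha t')\big)+o_P(1).$$
Uniformly in $t\le n$, we also have $\mathbb E_t\xi_t^2=\nu(\alpha t)+o_P(1)$, where
$$\nu(x)=\tfrac2N\mathbb E\big[(v_{(N)}-d)^2\,\mathbb I\{d\le\Phi(\sigma(x))v_{(N)}\}\big]\ge\nu_0.$$

The martingale central limit theorem [12, Corollary 3.1] implies the following. If martingale differences are uniformly bounded by $o(1)$, and their conditional variances sum to a constant $\Sigma$ in probability, then their sum converges to $\mathcal N(0,\Sigma)$. It applies here with $\Sigma=\int_0^\tau\nu(x)\exp(2\int_x^\tau\beta)\,dx$. ∎

### A.4 Proof of Lemma 3.4

Define
$$\Gamma(s)=\int_s^\infty\Phi(x)^{-\gamma}\,dx.$$
This is finite because $p\gamma>1$. It is decreasing and convex, with $\Gamma''\le\gamma L\Phi^{-\gamma}$. We may assume $S_0\ge0$. In Steps 1 and 2, the constants $c,C$ do not depend on $S$ or $\rho$.

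**Step 1: Noise separates the members.** Once $\sigma\ge S_0$, the diagonal state is reinforcing. There $u=\dot\sigma$, so $\beta\ge\gamma\frac d{dx}\ell(\sigma(x))$. In Lemma A.2, keep only the unit interval of $x$ that begins at $\sigma^{-1}(S_0)$. For $S\ge S_0+1$, this gives
$$\Sigma(\sigma^{-1}(S))\ge c\,\Phi(S)^{2\gamma}.$$
Since $\Gamma'(S)=-\Phi(S)^{-\gamma}$, each difference $(\Gamma(s_j)-\Gamma(s_i))/\sqrt\alpha$ in round $t_S$ converges to a Gaussian of variance at least $c$.

Hence there is $\varepsilon\in(0,1)$, *depending on $\rho$ but not on $S$*, with the following property. For large $T$, with probability at least $1-\rho/3$, the state in round $t_S$ satisfies
$$|s_i-S|\le\tfrac12\quad\text{and}\quad|\Gamma(s_i)-\Gamma(s_j)|\ge4\varepsilon\sqrt\alpha\qquad\text{for all }i\ne j.$$
Condition on a history with this property. Let $m$ be the soft minimum over $A$, and put $Z_j=\Gamma(s_j)-\Gamma(m)$ for $j\notin A$.

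In round $t_S$, replacing $\min_{i\in A}s_i$ by $m$ changes $\Gamma$ by at most $\Phi(S-1)^{-\gamma}\sqrt\alpha\log N$. So for large $S$, every $Z_j$ starts at $3\varepsilon\sqrt\alpha$ or more.

**Step 2: The separation persists.** Let $\zeta'$ be the minimum of $\zeta$ and the first round after $t_S$ in which some $Z_j\le\varepsilon\sqrt\alpha$. For $t_S\le t<\zeta'$, we have $s_j<m$ for all $j\notin A$, so $\min_{i\in A}a_i=a_{[K]}$. Put
$$r_t=\alpha\,u(a_{[K]})\,a_{[K]}^{-\gamma}>0.$$

For $j\notin A$, we use the convexity of $\Gamma$, the monotonicity of $u(a)/a^\gamma$, and the bound $P_j\le M(a_j)\le u(a_j)/c_0$. They give
$$\mathbb E_t\Delta\Gamma(s_j)\ge-\alpha u(a_j)a_j^{-\gamma}\ge-r_t,\qquad\mathbb E_t(\Delta\Gamma(s_j))^2\le C\alpha^2a_j^{-2\gamma}P_j\le C\alpha r_t.\tag{6}$$

For the soft minimum, Lemma A.1 and $M(a_{[K]})\le u(a_{[K]})/c_0$ give
$$\mathbb E_t\Delta m\ge(1-C\sqrt\alpha)\,\alpha u(a_{[K]}),\qquad\mathbb E_t(\Delta m)^2\le C\alpha^2u(a_{[K]}).$$
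Also $a_{[K]}^{-\gamma}\le\Phi(m)^{-\gamma}\le Ca_{[K]}^{-\gamma}$. Taylor's formula yields
$$\mathbb E_t\Delta\Gamma(m)\le-(1-C\sqrt\alpha)\,r_t,\qquad\mathbb E_t(\Delta\Gamma(m))^2\le C\alpha r_t.\tag{7}$$
Since $\Gamma\ge0$, summing the first inequality in (7) shows that, for large $T$,
$$\mathbb E\sum_{t_S\le t<\zeta'}r_t\le2\Gamma(S-1).$$

By (6) and (7), each increment of $Z_j$ has conditional mean at least $-C\sqrt\alpha\,r_t$ and conditional variance at most $C\alpha r_t$. For $Z_j$ to fall by $2\varepsilon\sqrt\alpha$, either its predictable part or its martingale part must fall by $\varepsilon\sqrt\alpha$. Markov's inequality bounds the first possibility and Doob's inequality the second. Thus
$$\Pr[\zeta'<\zeta]\le C\,\Gamma(S-1)/\varepsilon^2.$$
As $\varepsilon$ does not depend on $S$, this is at most $\rho/3$ for large $S$.

**Step 3: The trailing members are rarely selected.** Fix $j\notin A$. For $t_S\le t<\zeta'$ we have $\Gamma(s_j)>\varepsilon\sqrt\alpha$, so $s_{j,\zeta'}\le\Gamma^{-1}(\varepsilon\sqrt\alpha)+1$. In those rounds, $\mathbb E_t\Delta s_j\ge c_0\alpha P_j$. Also $s_{j,t_S}\ge0$. By optional stopping, the expected number of those rounds in which $j$ is selected is at most
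$$\frac{\Gamma^{-1}(\varepsilon T^{-1/4})+1}{c_0}\,\sqrt T.$$

If $p=\infty$, then $\Gamma$ decays exponentially, and this bound is $O(\sqrt T\log T)$. Otherwise choose $q\in(3/2,p\gamma)$. Since $\Phi(s)=s^{p+o(1)}$, we have $\Gamma(s)\le s^{1-q}$ for large $s$. The bound is then $O(T^{1/2+1/(4(q-1))})$, and this exponent is less than $1$.

Apply Markov's inequality with failure probability $\rho/3$, and add the $O(\sqrt T)$ rounds before $t_S$. ∎

### A.5 A Lower Bound for Independent Bidding

We use the clipping argument of [11]. Under independent bidding, put $\tilde g_{i,t}=\max\{g_{i,t},-1\}$. Let $\tilde s_{i,t}\ge s_{i,t}$ be the corresponding surplus.

A winner pays at most its bid. So whenever $\tilde s_{i,t}\le-T^{1/4}$, we have $\tilde g_{i,t}\ge1-\Phi(-T^{1/4})=-o(1)$. Splitting at the last round with $\tilde s_{i,t}>-T^{1/4}$ gives
$$\sum_t\tilde g_{i,t}\ge-T^{3/4}-1-o(T).$$

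If $v_{(N)}>d$, some member wins and pays at least $v_{(N-1)}$. Thus, in every round, $\sum_i\tilde g_{i,t}$ is at most the value won minus $v_{(N-1)}\mathbb I\{v_{(N)}>d\}$. Summing over rounds,
$$\liminf_{T\to\infty}\mathbb E[V_T^I]\ge\mathbb E[v_{(N-1)}\mathbb I\{v_{(N)}>d\}].\qquad∎$$

## B Omitted Proofs in Section 4

### B.1 Barriers and Nearly Diagonal States

By Azuma's inequality and a union bound, whp
$$\Big|\sum_{t=t_1}^{t_2-1}(g_{i,t}-\mathbb E_tg_{i,t})\Big|\le\sqrt{t_2-t_1}\,\log T\qquad\text{for all }i\text{ and }t_1<t_2.\tag{8}$$
We work on this event. Let $\varphi$ be a fixed affine function of $(\mathbf s_t,\alpha t)$, and call $\mathbb E_t\Delta\varphi/\alpha$ its *drift*. Over any interval on which the drift is at most $-c$, the function $\varphi$ rises by at most
$$\alpha\max_{n\ge0}\big(C\sqrt n\log T-cn\big)=O(\alpha\log^2T)=o(1).\tag{9}$$
In particular, $\varphi$ cannot cross a band of fixed width against such a drift.

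Let $\omega(s)=s$ if $p<\infty$, and $\omega(s)=1$ if $p=\infty$. Define
$$\varphi_{ij}=s_i-s_j-\varepsilon\,\omega(s_j),\qquad\mathcal C=\{\mathbf s:\ \min_is_i\ge S\text{ and }\varphi_{ij}<0\text{ for all }i\ne j\}.$$
As $S\to\infty$ and $\varepsilon\to0$, the bid factors in $\mathcal C$ diverge and their ratios tend to $1$. Bounded convergence and (2) then give, uniformly over states in $\mathcal C$ and $a\in[a_{[N]},a_{[1]}]$,
$$u(a)\to\bar u,\qquad\theta(a)\to\gamma_N\bar u.\tag{10}$$
Likewise, each member's expected value per round tends to $\mu_N/N$.

### B.2 Proof of Theorem 4.1(i)

Put $t_0=t_{S+2}$. It suffices to show that, for all large $S$ and small $\varepsilon$, whp the state stays in $\mathcal C$ from round $t_0$ onward. Azuma's inequality then transfers the limit from expected to realized values. By Lemma A.2, whp all surpluses in round $t_0$ are within $\sqrt\alpha\log T$ of $S+2$.

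**Case $p=\infty$.** Here $\gamma_N<0$. By (10), inside $\mathcal C$ every $s_i$ has drift at least $\bar u/2$. The difference $s_i-s_j$ has drift at most $-c$ whenever it exceeds $\varepsilon/2$. By (9), neither constraint defining $\mathcal C$ can fail.

**Case $p<\infty$.** Choose $q$ with $\max\{1,p\gamma_N\}<q<3/2$. Then choose $b\in(0,\bar u)$ with $p\gamma_N\bar u<qb$. By (10), for large $S$ and small $\varepsilon$, every surplus has drift at least $(b+\bar u)/2$ in $\mathcal C$. Moreover, the coefficient in (5) satisfies
$$-\frac C{\min_is_i}\le\beta_t\le\frac{qb}{\min_is_i}.$$

Consider the rounds from $t_0$ up to and including the first exit from $\mathcal C$. Apply (9) to $b\alpha t-s_i$, and use $S+2\ge\bar u\alpha t_0-o(1)$. This gives
$$s_{i,t}\ge S+2+b\alpha(t-t_0)-o(1)\ge\max\{S+1,\ b\alpha t\}.\tag{11}$$
Hence $-C/t\le\alpha\beta_t\le q/t$ before the exit.

Let $Y_t=s_{i,t}-s_{j,t}$, and let $Q_t$ be its martingale part since round $t_0$. By (8), $|Q_t|\le2\alpha\sqrt t\log T$. Equation (5) becomes
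$$Y_{t+1}-Q_{t+1}=(1+\alpha\beta_t)(Y_t-Q_t)+\alpha\beta_tQ_t.$$
We have $0\le1+\alpha\beta_t\le(1+1/t)^q$ and $t_0=\Theta(1/\alpha)$. Unrolling the recursion gives
$$|Y_t|\le\Big(\frac t{t_0}\Big)^q|Y_{t_0}|+C\alpha\log T\sum_{n\ge t_0}\Big(\frac tn\Big)^qn^{-1/2}+|Q_t|\le C\Big(\frac t{t_0}\Big)^q\sqrt\alpha\log T.$$
Dividing by (11),
$$\frac{|Y_t|}{s_{j,t}}\le C\,T^{(q-1)/2-1/4}\log T=o(1).$$
So neither constraint defining $\mathcal C$ can fail. ∎

### B.3 Proof of Theorem 4.1(ii)

**Step 1: The floor lemma applies.** Let $i$ have the smallest bid factor. Conditional on its selection, its value has density proportional to $f(v)\prod_{j\ne i}F(x_jv)$, where $x_j=a_i/a_j\le1$.

Since $\eta$ is nonincreasing, each ratio $F(x_jv)/F(v)$ is nondecreasing in $v$. The conditional value thus dominates $v_{(N)}$ in the likelihood ratio order, and its mean is at least $\mu_N$. By (1) and (3),
$$u(a_i)\ge(\mu_N-\bar d)P_i\ge(\mu_N-\bar d)\frac{\eta_-}{N\eta_+}M(a_i).$$
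This is the hypothesis of Lemma 3.3.

**Step 2: The state leaves $\mathcal C$ early.** Choose $\gamma\in(0,\gamma_N)$ with $p\gamma>3/2$. By (10), we can fix $S\ge5$ and $\varepsilon>0$ such that, throughout $\mathcal C$,
$$u(a)\ge\bar u/2\quad\text{and}\quad\theta(a)\ge\gamma u(a)\qquad\text{for }a\in[a_{[N]},a_{[1]}].$$
Increasing $S$ if necessary, we may also assume that, for $s\ge S$, we have $\gamma s\ell'(s)\ge3/2$ if $p<\infty$ and $\ell'(s)\ge c$ if $p=\infty$.

The states of $\mathcal C$ are $(1,\gamma,\bar u/2)$-reinforcing. Fix $\rho>0$, and apply Lemma 3.4 with $K=1$ and $\mathcal R=\mathcal C$, starting from a large level $S'\ge S+2$. With probability at least $1-\rho$, the members other than the leader are selected $o(T)$ times before the exit round $\zeta$.

Inside $\mathcal C$, however, every member is selected with probability at least $u(a_i)\ge\bar u/2$. By Azuma's inequality, $\zeta=o(T)$ with probability at least $1-\rho-o(1)$. By Lemma 3.3, whp all surpluses stay above $S$ from round $t_{S'}$ onward. The exit therefore occurs with $\max_{i\ne j}\varphi_{ij}\ge0$.

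**Step 3: The state does not return.** Consider a state in $\mathcal C$ with $\varphi_{ij}\ge-\varepsilon/2$. We claim that $\varphi_{ij}$ has drift at least $c$.

If $p=\infty$, then $s_i-s_j\ge\varepsilon/2$, and the claim follows from $u(a_i)\ge(a_i/a_j)^\gamma u(a_j)$. If $p<\infty$, then $s_i/s_j\ge1+0.9\varepsilon$, and the drift is
$$u(a_i)-(1+\varepsilon)u(a_j)\ge\big((1+0.9\varepsilon)^{3/2}-1-\varepsilon\big)u(a_j)\ge0.35\,\varepsilon\,\bar u/2.$$

Suppose that $\max_{i\ne j}\varphi_{ij}\le-\varepsilon/2$ in some round after $\zeta$. Take the last earlier round in which the maximum is nonnegative, and a pair that attains it. The function $\varphi_{ij}$ of that pair then crosses the band $(-\varepsilon/2,0)$ downward while the state lies in $\mathcal C$. This contradicts (9).

Hence $a_{[1]}/a_{[N]}\ge1+c_1$ in every round from $\zeta$ onward, for a constant $c_1>0$ that does not depend on $\rho$.

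**Step 4: Unequal factors lose value.** Choose $x>0$ with $(1+c_1)(1-3x)>1$. With a fixed positive probability, the member with the smallest factor has value above $1-x$ while all others have values in $[1-3x,1-2x]$. That member is then not selected, and the value won is at most $v_{(N)}-x$.

Each round from $\zeta$ onward therefore has expected value at most $\mu_N-2c$, with $c$ independent of $\rho$. By Azuma's inequality, $V_T^B\le\mu_N-c$ with probability at least $1-\rho-o(1)$. Since $\rho$ is arbitrary, the proof is complete. ∎

## C Omitted Proof in Section 5

We prove Theorem 5.1(ii). Here $\mu_N<\bar d$, so the symmetric path converges to $s_\star=\Phi^{-1}(a_\star)$. In the diagonal state at $s_\star$, equation (2) with $\eta\equiv\kappa$ gives
$$\theta(a_\star)=\kappa G(a_\star)-\kappa\big(1-\tfrac1{a_\star}\big)\mathbb E[d\,M(d)]<0,$$
because $G(a_\star)=0$ and $\bar d>0$.

Fix a small $\varepsilon>0$ and then a much smaller $\varepsilon'>0$. Consider the set of states with $|s_1-s_\star|<\varepsilon$ and $|s_i-s_j|<\varepsilon'$ for all $i,j$. Two drift bounds hold in this set.

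- By the continuity of $\theta$, the difference $s_i-s_j$ has drift at most $-c$ whenever it exceeds $\varepsilon'/2$.
- The drift of $s_1$ is $G(\Phi(s_1))/N+O(\varepsilon')$. Since $G$ is strictly decreasing, this drift points toward $s_\star$, with magnitude at least $c$, whenever $|s_1-s_\star|\ge\varepsilon/2$.

Choose $\tau$ with $|\sigma(\tau)-s_\star|<\varepsilon/4$. By Lemma A.2, all surpluses equal $\sigma(\tau)+o_P(1)$ in round $\lceil\tau/\alpha\rceil$. By (9), whp the state never leaves the set afterwards.

In the set, each member's expected value per round is $V^\star/N+O(\varepsilon)$. Apply Azuma's inequality and let $\varepsilon\to0$. ∎
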